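# When Bayesian Measures Must Quantize

Claude

*Autonomous unpublished manuscript*

***Abstract*—MDL/Bayesian criteria for mixed discrete and continuous data score a feature set by the quotient of two universal measures. We ask when every such quotient is itself a marginal likelihood, as is required of modular, score-equivalent Bayesian network scores. We consider i.i.d. data and arbitrary priors on positive densities with respect to a product reference measure. Suppose that the prior of one attribute can put almost all the mass on any two given sets, in any proportion; a mixture of two normal laws can do this. We prove that every Bayes factor then depends on that attribute only through one countable quantization, fixed before the data are seen. For two attributes, under the same condition, we determine exactly which dependences can occur: they are the countable contingency tables on whose rows and columns the two marginal priors are Dirichlet with a common total mass. No smoothness, boundedness or parametric form is assumed. The normal–Wishart prior shows that two sets cannot be replaced by one.**

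## I. Introduction

Suppose that we have $n$ independent records of attributes $X^{(1)},\dots,X^{(m)}$, some discrete and some continuous, and want to know on which of the others $X^{(j)}$ depends. Suzuki [16], building on Ryabko [15], attaches to each set $F$ of attributes a density $Q_F$ of the data, obtained by mixing histograms of all resolutions. The candidate set $F$ is then scored by

$$Q_{F\cup\{j\}}/Q_F . \tag{1}$$

The purpose of the mixing is that no quantization has to be chosen in advance.

The quotient (1) is a Bayesian score in the strict sense only if it is the marginal likelihood of a prior on the conditional laws of $X^{(j)}$. We call the family $(Q_F)$ *coherent* if this holds for all $j$ and $F$. Coherence gives a Bayesian network score that is built from local priors and takes equal values on Markov equivalent graphs [8]. The classical examples are the Dirichlet (BDe) family for finite attributes [11] and the normal–Wishart (BGe) family for Gaussian attributes [8]. One would like a coherent family that treats continuous attributes flexibly.

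The earlier characterizations begin by fixing a finite-dimensional model. Geiger and Heckerman characterized the Dirichlet prior on finite tables by global and local parameter independence [7], and the normal–Wishart prior within the Gaussian model [8]. Rusakov and Geiger treated finite tables under global independence alone [14]. These works assume that the prior has a density. Byrne and Dawid constructed priors with the required independence for logistic models with finitely many covariate values [2], and related characterizations of beta-type laws appear in [12]. For flexible models, score equivalence is known to fail for particular priors [5], [9]. Dhir, Power and van der Wilk [5] showed that it requires parameter independence in both directions of an edge.

In this paper we fix no model. The densities need only be positive, and one marginal prior must be able to concentrate on any two sets. We show that coherence then forces the dependence to be a contingency table with Dirichlet margins (Theorem 1). Consequently the criterion quantizes the attribute once and for all (Theorem 2), which is what the mixing was meant to avoid. The obstruction appears already in five-parameter models: if a real attribute is modeled by a mixture of two normal laws with a prior of full support, then a coherent family must declare it independent of all the other attributes.

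The proof joins a prior to copies of itself and passes to limits. This weakens an arbitrary dependence without changing the marginal prior, until a first-order expansion yields an exact integration by parts formula. Several ingredients are borrowed. The joining is the combination of hyper Markov laws of Dawid and Lauritzen [3], and conditioning on the odds ratio is from [2]. Lemma 1 is a stability result for matrix scaling of the kind studied in [13], and Lemma 3 uses a case of Birkhoff's contraction [1]. The link between integration by parts, quasi-invariance and conjugate or Dirichlet priors goes back to Diaconis and Ylvisaker [6] and Handa [10]. We prove all of these in the form needed.

Section II defines coherence and the condition on the marginal prior. Section III gives the classification for two attributes, and Section IV applies it to MDL/Bayesian criteria. Section V lists what remains open. The Appendix proves Theorem 1.

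## II. Bayesian Measures

### A. Priors on Densities

Let $m\ge2$. Each $X^{(j)}$ takes values in a standard Borel space with a σ-finite reference measure $\eta_j$ that is not concentrated at one point. Passing to an equivalent measure changes no Bayes factor, so we take each $\eta_j$ to be a probability. Sets and functions are identified modulo null sets, and $dx$ denotes integration against the relevant reference measure $\eta$.

For $F\subseteq\{1,\dots,m\}$, let $\mathcal D_F$ be the set of almost everywhere positive probability densities with respect to $\prod_{j\in F}\eta_j$, with the $L^1$ metric. A *prior* is a Borel probability on $\mathcal D_F$, and its support is taken within $\mathcal D_F$. Since $\mathcal D_F$ is a Borel subset of $L^1$, every prior is tight. A prior $\Pi_F$ defines a Bayesian measure $\nu_F^n$ with density

$$Q_F(x^n):=\int\prod_{t=1}^n p(x_t)\,\Pi_F(dp).$$

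We put $Q_\emptyset:=1$. For a density $\pi$ we write $\pi[u]:=\int u\pi\,dx$ and $\pi(A):=\pi[1_A]$.

### B. Coherent Families

We say that $(Q_F)$ is *coherent* if, for each $F$ and $j\notin F$, there is a prior $W_{j|F}$ on positive conditional densities such that for all $n$

$$\frac{Q_{F\cup\{j\}}}{Q_F}(x^n)=\int\prod_{t=1}^n k\big(x^{(j)}_t\,\big|\,x^{(F)}_t\big)\,W_{j|F}(dk). \tag{2}$$

A directed acyclic graph with parent sets $F_1,\dots,F_m$ and independent local priors $W_{j|F_j}$ then has marginal likelihood

$$\prod_{j=1}^m Q_{F_j\cup\{j\}}/Q_{F_j}. \tag{3}$$

This is the formula of [8], and it takes equal values on Markov equivalent graphs.

*Example 1:* Fix a finite partition of the range of each attribute. Draw the joint cell probabilities from a Dirichlet law. Independently, for each attribute and each of its cells, draw a positive density on that cell, and let the attributes be independent given their cells. This family is coherent, and its Bayes factors are those of BDe for the quantized data.

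### C. The Two-Set Condition

We say that a prior $\Lambda$ for one attribute satisfies the *two-set condition* if

$$\Lambda\{\pi:\ \pi(A_0)>1-t-\epsilon,\ \ \pi(A_1)>t-\epsilon\}>0 \tag{4}$$

for all disjoint sets $A_0,A_1$ of positive measure, all $t\in[0,1]$ and all $\epsilon>0$.

Every prior of full support satisfies (4). In particular, the marginal priors in Example 1 do so if the priors within the cells have full support.

*Example 2:* Let $\pi$ be a mixture of two normal densities on $\mathbb R$, with a prior of full support on the five parameters. Then (4) holds: place the means at Lebesgue density points of $A_0$ and $A_1$, and take small variances.

*Example 3:* The normal–Wishart family is coherent [8]. By the same argument, its one-attribute priors satisfy (4) for $t=0$ and $t=1$, so they can concentrate on any one set.

## III. Two Attributes

### A. Strong Hyper Markov Priors

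Let $X,Y$ have ranges $\mathcal X,\mathcal Y$. Let $\mathcal D_X,\mathcal D_Y,\mathcal D$ be the spaces of positive densities on $\mathcal X$, $\mathcal Y$ and $\mathcal X\times\mathcal Y$. Each $p\in\mathcal D$ factors into a marginal and a conditional density in two ways:

$$p(x,y)=\pi(x)k(x,y)=\rho(y)l(x,y).$$

A prior $\Pi$ on $\mathcal D$ is *strong hyper Markov* [3] if $\pi$ is independent of $k$ and $\rho$ is independent of $l$. The laws $\Lambda_X,\Lambda_Y$ of $\pi,\rho$ are its *marginal priors*.

For a positive function $q$ on $\mathcal X\times\mathcal Y$, let $[q]$ be the set of densities in $\mathcal D$ of the form $f(x)g(y)q(x,y)$. By Fubini's theorem, these are exactly the densities that share the odds ratio

$$\frac{q(x,y)\,q(x',y')}{q(x,y')\,q(x',y)}. \tag{5}$$

We say that $q$ is *admissible* for $(\Lambda_X,\Lambda_Y)$ if some strong hyper Markov prior with these marginal priors is concentrated on $[q]$.

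### B. Tables and Dirichlet Priors

Write $k_x:=k(x,\cdot)$ and $l_y:=l(\cdot,y)$. We call $p$ a *table* if $x\mapsto k_x$ and $y\mapsto l_y$ take countably many values. Their level sets are the *row classes* and the *column classes*. For a table, $p/(\pi\rho)$ is constant on the product of any row class and any column class. Being a table, and the classes themselves, depend only on $[p]$.

We say that a prior $\Lambda$ is *Dirichlet with mass $c$* on a countable partition if the following holds for every finite coarsening $\{A_1,\dots,A_r\}$. The vector $(\pi(A_i))_i$ has the Dirichlet law with parameters $c\,E\pi(A_i)$, and it is independent of the family of conditional densities $(\pi1_{A_i}/\pi(A_i))_i$.

### C. Classification

**Theorem 1:** Let $\Lambda_X$ be a prior on $\mathcal D_X$ that satisfies the two-set condition, and let $\Lambda_Y$ be any prior on $\mathcal D_Y$.

1. Every density in the support of a strong hyper Markov prior with these marginal priors is admissible.
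2. A density $q\in\mathcal D$ that is not a product is admissible if and only if it is a table and, for some $c\in(0,\infty)$, $\Lambda_X$ is Dirichlet with mass $c$ on its row classes and $\Lambda_Y$ is Dirichlet with mass $c$ on its column classes.
3. There are countable partitions of $\mathcal X$ and $\mathcal Y$, depending only on $(\Lambda_X,\Lambda_Y)$, that refine the classes of every admissible density.

(The proof is in the Appendix.)

*Remark 1:* Example 3 shows that the theorem fails if (4) is required only for $t\in\{0,1\}$, since a correlated normal density is not a table.

*Remark 2:* Part 3 rules out mixing over all resolutions. It is not enough for each density in the support to be a histogram, because they must all be histograms on one countable partition.

## IV. MDL/Bayesian Criteria

### A. The Criteria Quantize

**Theorem 2:** Let $(Q_F)$ be a coherent family of Bayesian measures on positive densities, and suppose that $\Pi_{\{j\}}$ satisfies the two-set condition. Then the range of $X^{(j)}$ has a countable partition with the following property. For every $n$ and every $F\ni j$, the ratio $Q_F/Q_{\{j\}}$ depends on $x_1^{(j)},\dots,x_n^{(j)}$ only through their cells. The same holds for the Bayes factor between any two graphs, and between any two feature sets for a common target.

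*Proof:* The mixing measure in de Finetti's representation is unique. Hence (2) says that $\Pi_{F\cup\{i\}}$ is the law of $p_Fk$, where $p_F\sim\Pi_F$ and $k\sim W_{i|F}$ are independent.

Let $p\sim\Pi_{\{1,\dots,m\}}$. Iterating along orderings of the attributes, we see that each marginal $p_F$ of $p$ has law $\Pi_F$. Taking $j$ first and then last, we see that the law of $p$ is strong hyper Markov for $X=X^{(j)}$ and $Y=(X^{(i)})_{i\ne j}$.

By Theorem 1, there is a fixed countable partition such that, almost surely, $p/p_{\{j\}}$ depends on $x^{(j)}$ only through its cell. The same is then true of its marginal $p_F/p_{\{j\}}$. By independence,

$$\frac{Q_F}{Q_{\{j\}}}(x^n)=E\prod_{t=1}^n\frac{p_F}{p_{\{j\}}}(x_t),$$

which proves the first assertion. The factors $Q_{\{j\}}$ cancel in every ratio of two scores (3), and in every ratio of two scores (1) with a common target. □

Thus no amount of data lets the criterion use the position of an observation within its cell.

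### B. Universal Measures

Let $\mathcal M$ be the class of i.i.d. sources $\mu$ that have a bounded density and whose one-attribute marginals each charge only finitely many atoms. Following [16], we call $\nu=\nu_{\{1,\dots,m\}}$ *universal* for $\mathcal M$ if, for every $\mu\in\mathcal M$, with probability one,

$$\frac1n\log\frac{d\mu^n}{d\nu^n}(x^n)\to0 . \tag{6}$$

Without the requirement of coherence, measures that are universal for much larger classes exist [4], [15], [16].

**Corollary 1:** A coherent family on positive densities that is universal for $\mathcal M$ exists if and only if every $\eta_j$ is purely atomic.

*Proof:* We first show that (6) puts $(\mu(C))_C$ in the support of $(p(C))_C$, for every finite partition $\{C\}$. Otherwise there is $\delta>0$ with $\max_C|p(C)-\mu(C)|\ge2\delta$ almost surely. Let $E_n$ be the event that all empirical cell frequencies are within $\delta$ of those of $\mu$. Hoeffding's inequality gives $\nu^n(E_n)\le2e^{-2n\delta^2}$. Hence

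$$\mu^n\big(E_n\cap\{d\mu^n/d\nu^n\le e^{n\delta^2}\}\big)\to0,$$

which contradicts (6) and the law of large numbers.

Every set of positive measure has a subset of positive measure with at most one atom. So universality implies the two-set condition for each attribute.

Suppose that $\eta_1$ is not purely atomic. Some cell of the partition in the proof of Theorem 2 then contains disjoint atomless sets $A_0,A_1$ of positive measure. Take disjoint sets $B_0,B_1$ of positive measure in the range of $X^{(2)}$. Almost surely,

$$p(A_0\times B_0)\,p(A_1\times B_1)=p(A_0\times B_1)\,p(A_1\times B_0).$$

Some $\mu\in\mathcal M$ gives probability $1/2$ to each of $A_0\times B_0$ and $A_1\times B_1$. It violates this equation, so (6) fails for it.

Conversely, let all the $\eta_j$ be purely atomic. Attach to each atom $x$ of the product an independent gamma variable of shape $\eta(\{x\})$, and normalize. A sum of such variables is independent of their proportions, so the family is coherent. Each $\mu\in\mathcal M$ now has finite support. On that support $\nu$ agrees with a Dirichlet mixture over a finite alphabet, for which (6) is classical. □

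### C. Continuous Densities

**Corollary 2:** In the setting of Theorem 2, suppose also that the range of $X^{(j)}$ is a connected metric space on which $\eta_j$ has full support, and that $\Pi_{\{j\}}$ is concentrated on everywhere positive continuous densities. Then $X^{(j)}$ is independent of the other attributes under almost every $p$.

*Proof:* Otherwise Theorem 1 gives a set $A$ with $0<\eta_j(A)<1$ such that $\pi(A)$ has a beta law and is independent of the conditional densities on $A$ and $A^c$. Multiplying $\pi$ by $1+1_A$ and normalizing therefore preserves the null sets of $\Pi_{\{j\}}$. So for some $\pi$, both $\pi$ and $(1+1_A)\pi$ have positive continuous versions. Then $1_A$ has a continuous version, which contradicts connectedness. □

This applies to Example 2, whatever positive conditional densities are used. In the terms of [5], a Bayesian causal model with such a prior on the cause, and with positive probability of dependence, is never equivalent to a model in the reverse direction.

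## V. Concluding Remarks

For i.i.d. data, positive densities and a marginal prior satisfying the two-set condition, we proved the following:

- the possible dependences between two attributes are exactly the countable tables with Dirichlet margins of a common mass;
- a coherent criterion sees the attribute only through a fixed quantization.

When an attribute has a continuous part, the quotients (1) of a universal histogram mixture therefore cannot all be marginal likelihoods, however the weights are chosen.

We have not treated densities with zeros, priors on undominated laws, or sources with memory. Nor have we classified the priors that fail the two-set condition, among which the normal–Wishart prior lies.

## Appendix: Proof of Theorem 1

For densities, convergence in measure to a density is equivalent to $L^1$ convergence, by Scheffé's lemma. Hence $p\mapsto(\pi,k)$ and $p\mapsto(\rho,l)$ are homeomorphisms onto product spaces. For a strong hyper Markov prior $\Pi$ this gives the following fact.

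**(S)** If $\pi k\in\operatorname{supp}\Pi$ and $\pi'\in\operatorname{supp}\Lambda_X$, then $\pi'k\in\operatorname{supp}\Pi$.

We use the two-set condition in the following form, obtained by applying (4) to the preimages of two small balls.

**(T)** Let $\Psi$ be a bounded measurable map from $\mathcal X$ to a separable Banach space. Let $b_0\ne b_1$ lie in its essential range, and let $t\in[0,1]$. Then $(1-t)b_0+tb_1$ is a limit of integrals $\int\Psi\pi'\,dx$ with $\pi'\in\operatorname{supp}\Lambda_X$.

A *row* of $p$ is an element of $\mathcal D_Y$ in the essential range of $x\mapsto k_x$. Almost every $k_x$ is a row. We write $Kv(x):=k_x[v]$, $Lu(y):=l_y[u]$ and $(w\otimes w)(y,y'):=w(y)w(y')$.

### A. Limits of Admissible Densities

**Lemma 1:** For any pair of marginal priors, the admissible densities form a closed subset of $\mathcal D$. This subset contains the support of every strong hyper Markov prior with those marginal priors.

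*Proof:* We first prove a compactness claim.

*Claim.* Let $q_i\to q$ in $\mathcal D$, and let $p_i=f_ig_iq_i\in[q_i]$ have marginals $\pi_i\to\pi$ in $\mathcal D_X$ and $\rho_i\to\rho$ in $\mathcal D_Y$. Then a subsequence of $(p_i)$ converges to an element of $[q]$.

We have $\sup_i\eta(q_i<s)\to0$ as $s\to0$. So for each $\epsilon>0$ there is $\gamma(\epsilon)>0$ such that $q_i(A\times B)\ge\gamma(\epsilon)$ for all $i$ whenever $\eta(A),\eta(B)\ge\epsilon$.

The marginals are uniformly integrable. Fix $\epsilon_0>0$ such that sets of measure at most $\epsilon_0$ have mass at most $1/4$ under every $\pi_i$ and $\rho_i$. Moving a constant from $f_i$ to $g_i$, arrange that

$$\eta(f_i>1)\le\epsilon_0\le\eta(f_i\ge1).$$

Then $\eta(g_i>1/4)>\epsilon_0$. Otherwise the set $\{f_i\le1\}\times\{g_i\le1/4\}$ would have $p_i$-mass both at least $1/2$ and at most $1/4$.

If $\eta(f_i>M)\ge\epsilon$ or $\eta(g_i>M)\ge\epsilon$, where $\epsilon\le\epsilon_0$, it follows that $1\ge M\gamma(\epsilon)/4$. Thus $(f_i)$ and $(g_i)$ are bounded in measure, and

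$$\delta(M):=\sup_i\{\pi_i(f_i>M)+\rho_i(g_i>M)\}\to0\qquad(M\to\infty).$$

Since $p_i\le M^2q_i$ outside a set of $p_i$-mass at most $\delta(M)$, the sequence $(p_i)$ is uniformly integrable.

Pass to a subsequence along which $g_i1_{\{g_i\le M\}}$ has a weak\* limit $g^M$ for every integer $M$. By dominated convergence,

$$h_i^M(x):=\int q_i(x,y)g_i(y)1_{\{g_i\le M\}}\,dy\ \longrightarrow\ \int q(x,y)g^M(y)\,dy\quad\text{in }L^1 .$$

Choose $M_0$ with $\eta(1/4<g_i\le M_0)\ge\epsilon_0/2$ for all $i$. For $M\ge M_0$ the functions $h_i^M$ and their limit are positive, and

$$0\le\frac{\pi_i}{h_i^M}-f_i\le\frac{\pi_i-f_ih_i^M}{h_i^{M_0}},\qquad\int(\pi_i-f_ih_i^M)\,dx\le\delta(M).$$

So $\pi_i/h_i^M-f_i\to0$ in measure as $M\to\infty$, uniformly in $i$. For each such $M$, the sequence $\pi_i/h_i^M$ converges in measure. Hence $f_i$ converges in measure to some $f$. In the same way, $g_i\to g$ along a further subsequence.

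Uniform integrability now gives $p_i\to fgq$ in $L^1$. The limit has the positive marginals $\pi,\rho$, so $f,g>0$. This proves the claim.

Now let $q_i\to q$, and let $\Pi_i$ be strong hyper Markov priors on $[q_i]$ with the given marginal priors. Choose compact sets $C\subseteq\mathcal D_X$ and $C'\subseteq\mathcal D_Y$ of prior probability at least $1-\epsilon$. Let $E_N$ consist of the densities in $[q]\cup\bigcup_{i\ge N}[q_i]$ whose marginals lie in $C\times C'$.

By the claim, applied also to constant sequences, each $E_N$ is compact and $\bigcap_NE_N\subseteq[q]$. Also $\Pi_i(E_N)\ge1-2\epsilon$ for $i\ge N$. Hence $(\Pi_i)$ is tight, and every weak limit point is concentrated on $[q]$. Independence and the marginal priors pass to the limit, so $q$ is admissible.

Finally, let $\Pi$ be strong hyper Markov. The odds ratio (5) of $p$ is a random element of the Polish space $L^0$. It is a function of $k$ alone, and also of $l$ alone. Conditioning on it therefore preserves both independences and both marginal priors. Thus $\Pi$-almost every $p$ is admissible, and by closedness so is every point of the support. □

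This proves part 1 of the theorem.

### B. Weakening the Dependence

**Lemma 2:** If $\pi k$ lies in the support of a strong hyper Markov prior, then $\int\pi(x)\,k_x\otimes k_x\,dx$ is admissible for $(\Lambda_Y,\Lambda_Y)$.

*Proof:* Draw $\pi k=\rho l$ from the prior, and let $k'$ be an independent copy of $k$. Put

$$r(y,y'):=\int\pi(x)k(x,y)k'(x,y')\,dx=\rho(y)\int l(x,y)k'(x,y')\,dx .$$

The first marginal $\rho$ has law $\Lambda_Y$ and is independent of $(l,k')$, hence of the conditional density. By symmetry, the law of $r$ is strong hyper Markov with both marginal priors equal to $\Lambda_Y$. The map $(\pi,k,k')\mapsto r$ is continuous, so the stated density lies in the support of this law. Apply Lemma 1. □

**Lemma 3:** Assume the two-set condition. Let $k_0\ne k_1$ be rows of a density in the support of a strong hyper Markov prior, and put $S:=k_1/k_0$. Then there are $d\in(0,\infty)$, positive numbers $\epsilon_i\to0$, and positive functions $v_i$ converging uniformly to $v:=dS/(1+dS)$, such that each $1+\epsilon_iv_i\otimes v_i$ is admissible for $(\Lambda_Y,\Lambda_Y)$.

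*Proof:* By (S), (T) and Lemmas 1 and 2, the density $\frac12(k_0\otimes k_0+k_1\otimes k_1)$ is admissible. Equivalently, $1+S\otimes S$ is admissible.

Suppose that $1+w\otimes w$ is admissible, where $w$ is positive and not constant. Applying Lemma 2 to a corresponding prior shows that

$$\int\{1+w(z)w(y)\}\{1+w(z)w(y')\}\,\omega(dz)$$

is admissible for some measure $\omega$ equivalent to $\eta$. This integral is finite almost everywhere and all its terms are positive. So we may normalize $\omega$ to a probability, under which $w$ has finite mean $a>0$ and finite variance $\sigma^2>0$. The integral equals

$$(1+aw)\otimes(1+aw)+\sigma^2w\otimes w .$$

Hence $1+\tilde w\otimes\tilde w$ is admissible, where $\tilde w:=\sigma w/(1+aw)$.

Iterate this, starting from $w=S$. After the first step we have functions $w_i=b_i\,d_iS/(1+d_iS)$ with $b_i,d_i>0$, and

$$b_{i+1}=\frac{\sigma_ib_i}{1+a_ib_i},\qquad d_{i+1}=d_i(1+a_ib_i).$$

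Since $0<w_i<b_i$, we have $a_i\le b_i$ and $\sigma_i^2\le a_ib_i$. Therefore

$$b_{i+1}\le b_i/2,\qquad d_i\le d_{i+1}\le d_i(1+b_i^2).$$

So $b_i\to0$, and $d_i$ increases to a finite limit $d$. Take $\epsilon_i:=b_i^2$ and $v_i:=w_i/b_i$. □

### C. Conjugate Directions

Let $\Lambda$ be a prior for one attribute, and let $c>0$. When $\log h$ is bounded, put $\pi^h:=h\pi/\pi[h]$. Let $H_c(\Lambda)$ be the set of such $h$ for which there is a constant $\chi(h)$ with

$$E\big\{\Phi(\pi^h)\,\pi[h]^{-c}\big\}=\chi(h)\,E\Phi(\pi) \tag{7}$$

for all bounded measurable $\Phi$. It suffices to check continuous $\Phi$. Define

$$U_c(\Lambda):=\{u\in L^\infty:\ e^{tu}\in H_c(\Lambda)\text{ for all }t\in\mathbb R\}.$$

The identities $(\pi^h)^{h'}=\pi^{hh'}$ and $\pi[hh']=\pi[h]\,\pi^h[h']$ show that $H_c$ is a multiplicative group. It is closed under almost everywhere limits with uniformly bounded logarithms. Hence $U_c$ is a linear space that contains the constants and is closed under bounded almost everywhere convergence. In particular it is a Banach space in the supremum norm. We also have the following fact.

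**(D)** If $h_s\in H_c$ for small $|s|$, and $h_s=1+su+O(s^2)$ uniformly, then $u\in U_c$.

Indeed, $(h_{t/n})^n\to e^{tu}$ uniformly.

A *cylinder function* is a function $\phi(\pi[w_1],\dots,\pi[w_r])$ with $\phi$ smooth and the $w_i$ bounded. Put $V_u\Phi(\pi):=\frac{d}{dt}\Phi(\pi^{e^{tu}})\big|_{t=0}$. For example, $V_u\pi[w]=\pi[uw]-\pi[u]\pi[w]$.

**Lemma 4:** A bounded function $u$ lies in $U_c(\Lambda)$ if and only if

$$E\,V_u\Phi=c\operatorname{Cov}(\Phi,\pi[u]) \tag{8}$$

for all cylinder functions $\Phi$. Moreover:

1. If $c\ne c'$, then $U_c\cap U_{c'}$ contains only constants.
2. There is a countable partition, depending only on $(\Lambda,c)$, on whose cells every indicator function in $U_c$ is constant.
3. $\Lambda$ is Dirichlet with mass $c$ on a countable partition if and only if $U_c$ contains all bounded functions that are constant on its cells.

*Proof:* Differentiating (7) with $h=e^{tu}$ at $t=0$ gives (8). This works for every bounded $\Phi$ that is continuously differentiable along these tilts with bounded derivative.

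Conversely, assume (8). The cylinder function $\Phi_t(\pi):=\Phi(\pi^{e^{tu}})\,\pi[e^{tu}]^{-c}$ satisfies $\partial_t\Phi_t=V_u\Phi_t-c\,\pi[u]\Phi_t$. So

$$\frac d{dt}E\Phi_t=-c\,E\pi[u]\;E\Phi_t .$$

Solving this equation gives (7) for cylinder functions, and these determine finite measures.

1) Take $\Phi=\pi[u]$ in (8). If $u$ is not constant, the left side is positive, so $u$ determines $c$.

2) Take $\Phi=\pi[w]$ and let $w$ vary. With $\bar\pi:=E\pi$, every $u\in U_c$ satisfies $u(x)=\int\Gamma_x(x')u(x')\,dx'$, where

$$\Gamma_x(x'):=(c+1)\frac{E\{\pi(x)\pi(x')\}}{\bar\pi(x)}-c\,\bar\pi(x').$$

For almost every $x$ we have $\Gamma_x\in L^1$. Partition the separable space $L^1$ into countably many Borel sets of diameter less than one, and take their preimages under $x\mapsto\Gamma_x$. An indicator $u\in U_c$ satisfies $|u(x)-u(x')|\le\|\Gamma_x-\Gamma_{x'}\|_1$, so it is constant on each preimage.

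3) For a finite coarsening $\{A_i\}$, let $\Phi:=G\prod_i\pi(A_i)^{n_i}$, where $G$ is a bounded function of the conditional densities. Put $n:=\sum_in_i$. For $u=1_{A_j}$ we have $V_u\Phi=(n_j-n\pi(A_j))\Phi$, so (8) reads

$$(c+n)\,E\{\Phi\,\pi(A_j)\}=\{c\,E\pi(A_j)+n_j\}\,E\Phi .$$

These equations hold exactly when $E\Phi$ always equals $EG$ times the corresponding Dirichlet moment. This proves the "if" part.

For the "only if" part, note that polynomial cylinder functions are linear combinations of such $\Phi$, and that polynomials are $C^1$-dense on compact sets. Hence each $1_{A_j}$ lies in $U_c$, and bounded limits give the rest. □

**Lemma 5:** Suppose that $1+\epsilon_iv_i\otimes v_i$ is admissible for $(\Lambda,\Lambda)$, where $0<\epsilon_i\to0$ and the bounded positive functions $v_i$ converge uniformly to $v$. If $\operatorname{Var}(\rho[v])>0$ for $\rho\sim\Lambda$, then $v\in U_c(\Lambda)$ for some $c\in(0,\infty)$.

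*Proof:* Under the $i$-th prior, the joint density is proportional to

$$\xi(y)\zeta(y')\{1+\epsilon_iv_i(y)v_i(y')\},$$

where $\xi,\zeta$ are probability densities. Let $\rho,\rho'$ be its marginals. The conditional density of $y'$ given $y$ determines $\zeta$, so $\zeta$ is independent of $\rho$.

We have $\rho'=\zeta^h$ with $h=1+\epsilon_i\xi[v_i]v_i$. Both $\|\rho-\xi\|_1$ and $\|\rho'-\zeta\|_1$ are $O(\epsilon_i)$. So for a cylinder function $G$, uniformly in the draw,

$$G(\rho')=G(\zeta)+\epsilon_i\,\rho[v]\,V_vG(\zeta)+o(\epsilon_i).$$

Use the independence of $\rho$ and $\zeta$, and then replace $\zeta$ by $\rho'$ in the last expectation. For cylinder functions $\Phi$ this gives

$$\operatorname{Cov}(\Phi(\rho),G(\rho'))=\epsilon_i\operatorname{Cov}_\Lambda(\Phi,\rho[v])\;E_\Lambda V_vG+o(\epsilon_i).$$

The same computation applies with the two coordinates exchanged. Comparing the two results gives

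$$\operatorname{Cov}_\Lambda(\Phi,\rho[v])\,E_\Lambda V_vG=\operatorname{Cov}_\Lambda(G,\rho[v])\,E_\Lambda V_v\Phi .$$

With $G=\rho[v]$, this is (8) for

$$c=\frac{E\{\rho[v^2]-\rho[v]^2\}}{\operatorname{Var}(\rho[v])}.$$

This number is positive because $v$ is not constant. □

Call a real function $T$ *free* for $(\Lambda,c)$ if every bounded Borel function of $T$ lies in $U_c(\Lambda)$. An indicator in $U_c$ is free. A free function is constant on the cells of the partition in Lemma 4, part 2.

**Lemma 6:** If $T>0$ and $aT/(1+aT)\in U_c$ for all $a>0$, then $T$ is free.

*Proof:* Put $z:=T/(1+T)$. For $|s|<1$, the space $U_c$ contains

$$\frac1{1+(1+s)T}=\sum_{n\ge0}(-s)^nz^n(1-z).$$

Being closed, it contains each coefficient, and hence every polynomial in $z$. The Weierstrass and monotone class theorems finish the proof. □

**Lemma 7:** Let $p$ lie in the support of a strong hyper Markov prior. Then $K$ maps $H_c(\Lambda_Y)$ into $H_c(\Lambda_X)$, maps $U_c(\Lambda_Y)$ into $U_c(\Lambda_X)$, and maps bounded free functions to free functions. The same holds for $L$ in the opposite direction.

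*Proof:* Let $g\in H_c(\Lambda_Y)$. Let $p$ be random for the moment, and put $p^g:=\rho^gl$. Since $\rho$ is independent of $l$, (7) gives

$$E\{\Phi(p^g)\,\rho[g]^{-c}\}=\chi(g)\,E\Phi(p).$$

With $h:=Kg$, the density $p^g$ has $X$-marginal $\pi^h$ and conditional density $k^g:=kg/h$. Also $\rho[g]=\pi[h]$.

Take $\Phi(p)=\Phi_1(\pi)G(k)$, where $\Phi_1$ is bounded and continuous with mean zero. The right side vanishes by independence. The map $k\mapsto k^g$ is a homeomorphism, so $G(k^g)$ ranges over all bounded measurable functions of $k$. Therefore

$$\int\Phi_1(\pi^{Kg})\,\pi[Kg]^{-c}\,\Lambda_X(d\pi)=0$$

for almost every $k$, and by continuity for every $k$ in the support. This is (7) for $Kg$.

If $v\in U_c(\Lambda_Y)$, apply (D) to $Ke^{sv}=1+sKv+O(s^2)$ to obtain $Kv\in U_c(\Lambda_X)$.

Finally, let $v$ be bounded and free. Adding a constant, assume $v\ge1$, and put $T:=Kv$. For every $a>0$ we have $1+av\in H_c(\Lambda_Y)$, so $1+aT\in H_c(\Lambda_X)$. Applying (D) to $\{1+(a+s)T\}/(1+aT)$ gives $T/(1+aT)\in U_c(\Lambda_X)$. By Lemma 6, $T$ is free. □

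### D. Necessity and the Fixed Partitions

Let $q$ be admissible and not a product. Choose $p=\pi k\in[q]$ in the support of a corresponding prior. Write $U_c:=U_c(\Lambda_X)$ and $U'_c:=U_c(\Lambda_Y)$.

*Step 1. For any rows $k_0\ne k_1$ there are $c$ and $v\in U'_c$ with $k_0[v]\ne k_1[v]$.*

Take $v$ from Lemma 3. It is a strictly increasing function of $k_1/k_0$, so $k_1[v]>k_0[v]$. By (T), $\pi'[Kv]$ is not constant as $\pi'$ ranges over $\operatorname{supp}\Lambda_X$. By (S), this means that $\operatorname{Var}(\rho[v])>0$. Apply Lemma 5.

*Step 2. Let $u\in U_c$. Let $(k_0,u_0)$ and $(k_1,u_1)$ be points of $\mathcal D_Y\times\mathbb R$ in the essential range of $x\mapsto(k_x,u(x))$, with $u_0\ne u_1$. Then $S:=k_1/k_0$ is free for $(\Lambda_Y,c)$.*

By (S) and Lemma 7, for every $\pi'\in\operatorname{supp}\Lambda_X$,

$$\frac{\int u(x)k_x\,\pi'(x)\,dx}{\int k_x\,\pi'(x)\,dx}\in U'_c .$$

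These functions are bounded by $\|u\|_\infty$. Apply (T) to $\Psi(x)=(k_x,u(x)k_x)$ with $t=a/(1+a)$, and pass to an almost everywhere convergent subsequence. We obtain

$$u_0+(u_1-u_0)\frac{aS}{1+aS}\in U'_c\qquad(a>0).$$

Now apply Lemma 6.

Taking $u=Kv$ with $v$ from Step 1, we conclude that the ratio of any two distinct rows is free, with the value of $c$ given by Step 1.

*Step 3. There is exactly one $c$ for which $U_c$ contains a nonconstant function.*

Step 1 and Lemma 7 give a nonconstant $u=Kv\in U_c$. Let $u'\in U_{c'}$ be nonconstant. A planar set in which any two points share a coordinate lies on a horizontal or a vertical line. So the essential range of $x\mapsto(k_x,u(x),u'(x))$ in $\mathcal D_Y\times\mathbb R^2$ contains two points that differ in both real coordinates.

Their rows differ, because $u$ is a function of the row. By Step 2, the ratio of these rows is a nonconstant function that is free for both $c$ and $c'$. Part 1 of Lemma 4 gives $c'=c$.

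Thus $c$ depends only on $\Lambda_X$, and every ratio of rows is free for this $c$.

*Step 4. The fixed partitions.*

Let $\mathcal P$ and $\mathcal P'$ be the partitions given by part 2 of Lemma 4 for $(\Lambda_X,c)$ and $(\Lambda_Y,c)$. Every ratio of rows is constant on the cells of $\mathcal P'$. Hence so is $y\mapsto l_y$.

Take a countable dense set of rows. For each distinct pair $k_0,k_1$ in it, put $B:=\{k_1>k_0\}$. Then $1_B$ is free. By Lemma 7, $x\mapsto k_x(B)$ is free, and so it is constant on the cells of $\mathcal P$.

Since $k_1(B)-k_0(B)=\frac12\|k_1-k_0\|_1$, these countably many sets $B$ distinguish any two rows. Therefore $x\mapsto k_x$ is constant on the cells of $\mathcal P$.

This shows that $p$ is a table. It also proves part 3 of the theorem, since a product density has only one row class and one column class.

*Step 5. For any two row classes $A_a\ne A_{a'}$, some $w_{aa'}\in U_c$ vanishes on $A_a\cup A_{a'}$ and is positive elsewhere.*

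Let $k_a$ be the row on $A_a$. Let $W_{aa'}$ be the space of bounded functions of $k_a/k_{a'}$. Its elements are free. Say that a space *separates* $a$ from $a'$ if it contains some $v$ with $k_a[v]\ne k_{a'}[v]$. Clearly $W_{aa'}$ does so.

Let $a''$ be a third class. The function

$$\tanh\log\frac{k_a}{k_{a'}}+\tanh\log\frac{k_{a'}}{k_{a''}}$$

has the sign of $k_a-k_{a''}$. So $W_{aa'}$ or $W_{a'a''}$ separates $a$ from $a''$. Likewise, $W_{aa'}$ or $W_{aa''}$ separates $a'$ from $a''$. In every case, one of the three spaces separates $a''$ from both $a$ and $a'$.

A vector space is not the union of two proper subspaces, so a single $v$ in that space makes both separations. Since $Kv$ is free, the indicator of $\{Kv=k_{a''}[v]\}$ lies in $U_c$. It equals one on $A_{a''}$ and zero on $A_a\cup A_{a'}$. Add these indicators over $a''$ with summable positive weights.

*Step 6. The Dirichlet property.*

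A level set of a nonconstant free function $Kv$ gives a union $A$ of row classes with $0<\eta(A)<1$ and $1_A\in U_c$.

Let $u\in U_c$. By (7), the homeomorphism $\pi\mapsto\pi^{e^u}$ preserves $\operatorname{supp}\Lambda_X$. By (S), we may apply Lemma 7 to the density $\pi^{e^u}k$ and the function $1_A$. It follows that the function $T_u$ is free, where its value on the column class $b$, with column $l_b$, is

$$T_u(b):=\frac{l_b[e^u1_A]}{l_b[e^u]} .$$

Fix column classes $b\ne b'$. The ratio $l_b/l_{b'}$ is constant on row classes but is not constant. So it takes different values on some $A_a\subseteq A$ and some $A_{a'}\subseteq A^c$. As $t\to\infty$,

$$T_{-tw_{aa'}}(b)\to\frac{l_b(A_a)}{l_b(A_a)+l_b(A_{a'})},$$

and this limit changes when $b$ is replaced by $b'$.

Thus $u\mapsto T_u(b)-T_u(b')$ is not identically zero on the Banach space $U_c$. It is continuous, and analytic on every line, so its zero set is closed and nowhere dense. By Baire's theorem, some $T_u$ takes distinct values on all the column classes. Hence $U'_c$ contains every bounded function that is constant on column classes, and all these functions are free.

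They form a Banach space that contains every $W_{aa'}$. By Baire's theorem again, it contains some $v$ for which the numbers $k_a[v]$ are all distinct. Since $Kv$ is free, $U_c$ contains every bounded function that is constant on row classes. Part 3 of Lemma 4 completes the proof of necessity.

### E. Sufficiency

Let $q=\pi\rho r$ be a table, where $r$ is constant on products of row and column classes. Suppose that both marginal priors are Dirichlet with mass $c$ on these classes.

Truncating $r$ to $[1/M,M]$ and normalizing gives densities that converge to $q$ as $M\to\infty$. By Lemma 1, it is enough to show that $r$ is admissible when $\log r$ is bounded.

For $(\xi,\zeta)\in\mathcal D_X\times\mathcal D_Y$, put $Z:=\iint r\xi\zeta\,dx\,dy$. Draw $(\xi,\zeta)$ from the probability proportional to

$$Z^{-c}\,\Lambda_X(d\xi)\,\Lambda_Y(d\zeta),$$

and put $p:=r\xi\zeta/Z\in[r]$.

The function $h(x):=\int r(x,y)\zeta(y)\,dy$ has a bounded logarithm and is constant on row classes. So $h\in H_c(\Lambda_X)$ by part 3 of Lemma 4. The $X$-marginal of $p$ is $\xi^h$, and $Z=\xi[h]$. By (7), the conditional law of $\xi^h$ given $\zeta$ is $\Lambda_X$.

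The conditional density of $Y$ given $X$ is $r\zeta/h$, a function of $\zeta$ alone. It is therefore independent of the $X$-marginal. The same argument applies with $X$ and $Y$ exchanged. Hence the law of $p$ is strong hyper Markov with marginal priors $\Lambda_X$ and $\Lambda_Y$. □

## References

[1] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.* 85: 219–227 (1957).

[2] S. P. J. Byrne and A. P. Dawid, "Retrospective–prospective symmetry in the likelihood and Bayesian analysis of case-control studies," *Biometrika* 101: 189–204 (2014).

[3] A. P. Dawid and S. L. Lauritzen, "Hyper Markov laws in the statistical analysis of decomposable graphical models," *Ann. Statist.* 21: 1272–1317 (1993).

[4] Ł. Dębowski, "Universal densities exist for every finite reference measure," arXiv:2209.11981 (2022).

[5] A. Dhir, S. Power and M. van der Wilk, "Bivariate causal discovery using Bayesian model selection," *International Conference on Machine Learning* (2024).

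[6] P. Diaconis and D. Ylvisaker, "Conjugate priors for exponential families," *Ann. Statist.* 7: 269–281 (1979).

[7] D. Geiger and D. Heckerman, "A characterization of the Dirichlet distribution through global and local parameter independence," *Ann. Statist.* 25: 1344–1369 (1997).

[8] D. Geiger and D. Heckerman, "Parameter priors for directed acyclic graphical models and the characterization of several probability distributions," *Ann. Statist.* 30: 1412–1440 (2002).

[9] E. Giudice, J. Kuipers and G. Moffa, "A Bayesian take on Gaussian process networks," arXiv:2306.11380 (2023).

[10] K. Handa, "Quasi-invariance and reversibility in the Fleming–Viot process," *Probab. Theory Related Fields* 122: 545–566 (2002).

[11] D. Heckerman, D. Geiger and D. M. Chickering, "Learning Bayesian networks: The combination of knowledge and statistical data," *Machine Learning* 20: 197–243 (1995).

[12] B. Kołodziejek, G. Letac, M. Piccioni and J. Wesołowski, "Probability laws associated to the independence preserving quadrirational Yang–Baxter maps – the ultimate case," arXiv:2501.17007 (2025).

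[13] M. Nutz and J. Wiesel, "Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm," *Ann. Probab.* 51: 699–722 (2023).

[14] D. Rusakov and D. Geiger, "On parameter priors for discrete DAG models," *Workshop on Artificial Intelligence and Statistics* (2001).

[15] B. Ryabko, "Compression-based methods for nonparametric prediction and estimation of some characteristics of time series," *IEEE Trans. Inform. Theory* 55: 4309–4315 (2009).

[16] J. Suzuki, "Universal Bayesian measures," *IEEE International Symposium on Information Theory* (2013).
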